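# THE OPTIMAL RECOURSE PROBLEM IN DISCRETE TIME: HOW MANY SCENARIOS ARE NEEDED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an $N$-stage recourse problem, decisions alternate with observations of a random process. Suppose the law of the process is arbitrary and is accessible only by simulating continuations of a given history. This paper determines how the number of simulations required grows with $N$ for convex problems satisfying the two conditions under which Rockafellar and Wets obtained $L^1$-multipliers: strict feasibility and essentially complete recourse. Each decision is taken to lie in a Euclidean unit ball and the total cost in $[0,1]$. The margin $\rho$ of strict feasibility is measured in the maximum norm over the stages.

It is shown that, for fixed $\rho$ and fixed $\varepsilon<1/4$, the worst-case number of simulations needed to make almost surely feasible, $\varepsilon$-optimal decisions is $N^{\Theta(\log N)}$. The upper bound holds in all dimensions and for arbitrary coupling between stages. It rests on an iteration that generates nearly optimal multipliers in $O(\log N)$ rounds of conditional expectations. The lower bound holds even for scalar decisions constrained only to $[-1,1]$. Simulations are counted, not arithmetic operations.

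## 1. Introduction

At stage $k=1,\dots,N$, a vector $\xi_k\in R^{\nu_k}$ is observed and a decision $u_k\in R^{n_k}$ is made. Write $\xi^k=(\xi_1,\dots,\xi_k)$, $\xi=\xi^N$ and $u=(u_1,\dots,u_N)\in R^n$. We call $\xi$ a *scenario* and denote its law by $\sigma$. Let $\mathscr F_k$ be the completed sigma-field generated by $\xi^k$, and $E^k$ the corresponding conditional expectation. A function $u(\xi)$ is *nonanticipative* if each $u_k$ is $\mathscr F_k$-measurable.

The decisions must lie in a nonempty closed convex set $D(\xi)$, which may be described by any number of inequalities. They incur a convex cost $f_0(\xi,u)$. Put $f=f_0$ on $D(\xi)$ and $f=+\infty$ elsewhere, and assume that $f$ is a normal convex integrand. The problem is:

$$\mathrm P\qquad\text{Minimize } E f(\xi,u(\xi))\text{ over all nonanticipative }u.$$

With $|\cdot|$ the Euclidean norm, set
$$\|u\|=\max_k|u_k|,\qquad \|g\|_*=\sum_k|g_k|,\qquad \mathbb B=\{u:\|u\|\le1\}.$$
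We make three assumptions, in which $0<\rho\le1$.

(a) *Boundedness.* $D(\xi)\subset\mathbb B$, and $0\le f_0(\xi,\cdot)\le1$ on $D(\xi)$.

(b) *Strict feasibility.* Some nonanticipative $\tilde u$ satisfies $\tilde u(\xi)+\rho\mathbb B\subset D(\xi)$ almost surely.

(c) *Essentially complete recourse.* For each $k$, the projection $D^k(\xi)$ of $D(\xi)$ on the first $k$ decisions is an $\mathscr F_k$-measurable multifunction.

These are normalized forms of the hypotheses of Rockafellar and Wets [1], [2], with a constant in place of their summable bound on the cost. Those authors proved that the minimum in P is attained, and that some $p\in L^1$ with $E^kp_k=0$ for all $k$ satisfies
$$\min \mathrm P=E\inf_u\{f(\xi,u)-p(\xi)\cdot u\}.\tag{1.1}$$
They pointed out that if the multipliers could be produced by an algorithm, optimization could proceed scenario by scenario. Our question is how much information about $\sigma$ it takes to solve P under their hypotheses.

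A *simulator* takes a history $\xi^k$ and returns a fresh scenario drawn from the conditional law of $\xi$ given that history. A *method* knows $f$, $\rho$ and $\varepsilon$, but not $\sigma$ or $\tilde u$. At stage $k$ it sees the actual $\xi_k$, calls the simulator, and chooses $u_k$. A call may use any initial segment of the actual history or of a scenario returned earlier. Randomization and unlimited computation are allowed.

The method is *$\varepsilon$-optimal* if $u\in D(\xi)$ almost surely and $Ef_0(\xi,u)\le\min \mathrm P+\varepsilon$, its own randomness being included in the expectation. Let $S(N,\rho,\varepsilon)$ be the least $Q$ with the following property: for every $f$, some method making at most $Q$ calls in all is $\varepsilon$-optimal for every $\sigma$ under which (a)–(c) hold.

We prove that there are absolute positive constants $c$, $C$, $N_0$ such that
$$\exp(c\log^2N)\ \le\ S(N,\rho,\varepsilon)\ \le\ \exp\Big(\frac C{\rho\varepsilon}\log^2\frac{2N}{\rho\varepsilon}\Big)\qquad(0<\varepsilon<\tfrac14,\ N\ge N_0).\tag{1.2}$$
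Thus, at a fixed margin and accuracy, the conditions that give integrable multipliers also rule out exponential growth in the horizon. Polynomial growth is nevertheless impossible.

The upper bound is proved in §2 and the lower bound in §3. We also show in §3 that, when the dimensions are unrestricted, the factor $1/(\rho\varepsilon)$ cannot be replaced by a smaller power. The exact joint dependence on $N$ and $\rho\varepsilon$ is not determined here. An application to control is given in §4.

The usual estimates for sampled scenario trees are exponential in $N$, which led Shapiro and Nemirovski [5] to argue that multistage programs are intractable in general. The bounds of Swamy and Shmoys [6] and of Lan and Zhou [7] are polynomial only for fixed $N$. Leclère [8] has obtained iteration bounds polynomial in the horizon for stochastic dual dynamic programming, which uses stagewise independence; they are exponential in the state dimension. The exponential lower bound of Kearns, Mansour and Ng [12] concerns general decision processes without convexity.

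The closest work treats dependent observations by computing only the decisions actually needed. Goldberg and Chen [9] did this for optimal stopping. Zhang and Jaillet [10] treat sums of costs linking consecutive stages, with coupling constraints represented by penalties. Cetin, Chen and Goldberg [11] treat normalized packing problems with sparse columns. Both [10] and [11] obtain a number of simulations linear in $N$ at fixed accuracy per stage, and we use their idea of evaluating an iteration recursively.

Their structural assumptions are absent here, and (1.2) shows that such bounds cannot extend to all of P. A Euclidean gradient analysis would not give our upper bound either. Its iteration count would reflect the diameter $2\sqrt N$ of $\mathbb B$, and the iteration count enters the exponent.

## 2. Basic results

We first describe an iteration that alternates conditional expectations with convex programs solved separately for each scenario, as progressive hedging [3] does. Theorem 1 bounds the number of rounds, and Theorem 2 replaces the expectations by simulation.

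The regularization, a weighted quadratic together with an entropy of the weights, is adapted from Sherman's method for box-simplex games [13]; see also [14]. Counting the latest multiplier twice is the familiar optimistic step [15]. The estimate we need is proved directly. Measurability of the conjugates, projections and optimizers below follows from [4, Chap. 14].

Fix $0<\varepsilon\le1$ and put
$$\delta=\rho\varepsilon/2,\qquad \Lambda=2/\delta,\qquad T=\big\lceil\Lambda\big(1+25\log(1+N\Lambda)\big)\big\rceil.\tag{2.1}$$
Let $\varphi$ be either $f$ or
$$f^\delta(\xi,u)=\sup_{\|h\|\le\delta}f(\xi,u+h).$$
By lower semicontinuity the supremum can be taken over a countable dense set, so $f^\delta$ is a normal convex integrand. In either case $\varphi\ge0$, $\operatorname{dom}\varphi\subset\mathbb B$, and $\varphi(\xi,\tilde u(\xi))\le1$ almost surely.

Suppressing $\xi$, define
$$\ell(u,g)=g\cdot u-\varphi^*(g),\qquad G=\{g:\|g\|_*\le\Lambda\}.$$
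The function $\ell$ is uniformly bounded on $\mathbb B\times G$. For a vector $a$ let
$$w(a)=\frac1N+|a|,\qquad \psi(a)=w(a)\log\big(Nw(a)\big)-|a|.$$
Write $w(g)=(w(g_1),\dots,w(g_N))$, $\Psi(g)=\sum_k\psi(g_k)$, and $q(w,u)=\frac12\sum_kw_k|u_k|^2$. Let $\Pi$ denote projection on the Euclidean unit ball.

Start with $g^0=0$, and abbreviate $w^t=w(g^t)$. Round $t=1,\dots,T$ first forms
$$v_k^t=\Pi\left(-\frac{E^k\{g_k^{t-1}+\sum_{s<t}g_k^s\}}{E^kw_k^{t-1}}\right),\qquad k=1,\dots,N.\tag{2.2}$$
It then takes a nonanticipative $\mathbb B$-valued approximation $u^t$ of $v^t$. Finally, for each scenario, $g^t$ is the unique maximizer over $G$ of
$$H_t(g)=\sum_{s=1}^t\ell(u^s,g)-q(w(g),u^t)-25\Psi(g).\tag{2.3}$$
The outputs are the averages $\bar u$ and $\bar g$ over the $T$ rounds. The iteration is *exact* if $u^t=v^t$ throughout.

In the next two lemmas the fields $\mathscr F_k$ may be enlarged by auxiliary randomness.

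**LEMMA 1.** *Suppose $E\|u^t-v^t\|\le\kappa$ for all $t$, and let*
$$\Phi(u)=\min_z\{\varphi(z)+\Lambda(\|u-z\|-\delta/2)^+\}.$$
*Then every nonanticipative $\mathbb B$-valued $u^*$ satisfies*
$$E\Phi(\bar u)\le E\ell(u^*,\bar g)+\delta/2+4\Lambda\kappa.\tag{2.4}$$

*Proof.* We begin with an inequality for $V(a',a)=\psi(a')-\psi(a)-\nabla\psi(a)\cdot(a'-a)$. The function $\psi$ is $C^2$. Its Hessian has radial eigenvalue $1/w(a)$ and tangential eigenvalue $\log(1+N|a|)/|a|\ge1/w(a)$.

Let $d=|a'-a|$, and let $w$ be either $w(a)$ or $w(a')$. On the segment joining the two points, $w(\cdot)\le w+d$. Hence $V(a',a)\ge d^2/(2(w+d))$. For $0\le r\le2$ it follows that
$$dr\le\frac{5d^2}{2(w+d)}+\frac{(w+d)r^2}{10}\le5V(a',a)+\frac{wr^2}{10}+\frac{dr}5,$$
and therefore
$$dr\le\tfrac{25}4V(a',a)+\tfrac18wr^2.\tag{2.5}$$

Fix a measurable $G$-valued function $g$. Adopt the conventions $g^{T+1}=g$, $v^{T+1}=u^*$ and $u^0=v^0=0$, and note that $v^1=0$. Put $V_t=\sum_kV(g_k^t,g_k^{t-1})$.

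Consider first the multipliers. For $t=0,\dots,T$, the function $H_t+25\Psi$ is concave and $g^t$ maximizes $H_t$ on $G$. Hence $H_t(g^{t+1})\le H_t(g^t)-25V_{t+1}$. Also $H_0(g^0)=0$, and
$$H_t(g^t)=H_{t-1}(g^t)+\ell(u^t,g^t)-q(w^t,u^t)+q(w^t,u^{t-1}).$$
Summation gives
$$H_T(g)\le\sum_{t=1}^T\big[\ell(u^t,g^t)-q(w^t,u^t)+q(w^t,u^{t-1})\big]-25\sum_{t=1}^{T+1}V_t.$$
Since $\sum_kw_k^t\le1+\Lambda$, replacing every $u^t$ on the right by $v^t$ changes the expectation by at most $(3\Lambda+2)T\kappa\le4\Lambda T\kappa$. Shift the index in the quadratic terms, using $v^0=v^1=0$ and $q(w^{T+1},u^*)\le\frac12(1+\|g\|_*)$. This yields
$$\begin{aligned}EH_T(g)\le{}&E\sum_{t=1}^T\big[\ell(v^t,g^t)-q(w^{t+1},v^{t+1})+q(w^{t+1},v^t)\big]\\&-25E\sum_{t=1}^{T+1}V_t+\tfrac12E(1+\|g\|_*)+4\Lambda T\kappa.\end{aligned}\tag{2.6}$$

Next consider the decisions. Put
$$A_t(u)=E\Big\{\Big(g^t+\sum_{s\le t}g^s\Big)\cdot u+q(w^t,u)\Big\}.$$
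For $1\le t\le T$, formula (2.2) says that $v^t$ minimizes the quadratic functional $A_{t-1}$ over nonanticipative $\mathbb B$-valued functions. Thus
$$A_t(v^{t+1})-A_{t-1}(v^t)\ge E\big\{q(w^{t-1},v^{t+1}-v^t)+(2g^t-g^{t-1})\cdot v^{t+1}+q(w^t-w^{t-1},v^{t+1})\big\}.$$
Insert the identities
$$(2g^t-g^{t-1})\cdot v^{t+1}=g^t\cdot v^t+(g^t-g^{t-1})\cdot(v^{t+1}-v^t)+[g^t\cdot v^{t+1}-g^{t-1}\cdot v^t],$$
$$q(w^t-w^{t-1},v^{t+1})=q(w^{t-1},v^t)-q(w^{t-1},v^{t+1})+[q(w^t,v^{t+1})-q(w^{t-1},v^t)],$$
and sum over $t$. The left side sums to $A_T(u^*)$, and the bracketed terms sum to $g^T\cdot u^*+q(w^T,u^*)$. We obtain
$$\begin{aligned}E\sum_{t=1}^Tg^t\cdot(v^t-u^*)\le E\sum_{t=1}^T\big[&q(w^{t-1},v^{t+1})-q(w^{t-1},v^t)\\&-q(w^{t-1},v^{t+1}-v^t)-(g^t-g^{t-1})\cdot(v^{t+1}-v^t)\big].\end{aligned}\tag{2.7}$$

In (2.6), write $\ell(v^t,g^t)=\ell(u^*,g^t)+g^t\cdot(v^t-u^*)$ and apply (2.7). For fixed $t$ and $k$, let $r=|v_k^{t+1}-v_k^t|$ and $d_t=|g_k^t-g_k^{t-1}|$. The terms involving the $v$'s are at most
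$$\tfrac12(w_k^{t-1}-w_k^{t+1})(|v_k^{t+1}|^2-|v_k^t|^2)-\tfrac12w_k^{t-1}r^2+d_tr\ \le\ (3d_t+d_{t+1})r-\tfrac12w_k^tr^2.$$
Here we used $|w_k^t-w_k^{t-1}|\le d_t$ and $r\le2$. By (2.5) with $w=w_k^t$, the sum of these terms over $k$ is at most $\frac{25}4(3V_t+V_{t+1})$. They are therefore absorbed by the term $-25\sum V_t$ in (2.6).

On the other hand, (2.3) gives
$$H_T(g)\ge T\ell(\bar u,g)-(1+\|g\|_*)\big(\tfrac12+25\log(1+N\Lambda)\big).$$
Divide by $T$, and use (2.1) and the concavity of $\ell(u^*,\cdot)$. The result is
$$E\{\ell(\bar u,g)-\tfrac\delta2\|g\|_*\}\le E\ell(u^*,\bar g)+\delta/2+4\Lambda\kappa.$$
Finally, $\Phi$ is a finite convex function. Being an infimal convolution, it has conjugate $\varphi^*+\frac\delta2\|\cdot\|_*$ on $G$ and $+\infty$ outside $G$. The pointwise maximum over $G$ of the expression in braces is thus $\Phi(\bar u)$. Taking $g$ to be a measurable maximizer proves (2.4). ∎

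The next lemma is where essentially complete recourse enters.

**LEMMA 2.** *Given a nonanticipative $z$, choose $u_k$, for $k=1,\dots,N$ in turn, as the point nearest to $z_k$ for which $(u_1,\dots,u_k)\in D^k(\xi)$. Then $u$ is nonanticipative, and*
$$u\in D(\xi),\qquad f(\xi,u)\le\min\{f(\xi,z),1\}.$$

*Proof.* Each choice is made in a compact convex set, which is nonempty because $D^{k-1}$ is the projection of $D^k$. By (c), the choice is $\mathscr F_k$-measurable. The final vector lies in $D^N=D$, so its cost is at most $1$. If $z\in D(\xi)$, then $u=z$ by induction. ∎

We call $u$ the *repair* of $z$.

**THEOREM 1.** *Assume* (a)–(c), *and perform the $T$ rounds of the exact iteration.*

(i) *If $\varphi=f^\delta$, the repair of $\bar u$ is feasible and has expected cost at most $\min\mathrm P+\varepsilon$.*

(ii) *If $\varphi=f$, the multipliers $p_k=\bar g_k-E^k\bar g_k$ satisfy $|p_k|\le2\Lambda$, $E^kp_k=0$ and*
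$$E\inf_u\{f(\xi,u)-p\cdot u\}\ge\min\mathrm P-\varepsilon.$$

*Proof.* Put $\theta=\delta/\rho=\varepsilon/2$. By (a), (b) and convexity, almost surely
$$f\big((1-\theta)z+\theta\tilde u+h\big)\le f(z)+\theta\qquad\text{for all }z\text{ and all }\|h\|\le\delta.\tag{2.8}$$

For (i), consider a point $z$ in the definition of $\Phi(u)$. If $\|u-z\|\le\delta$, then $f^\delta(z)\ge f(u)$. Otherwise the penalty term exceeds $1$. Hence $\Phi\ge\min\{f,1\}$.

Let $u^\circ$ solve P, and put $u^*=(1-\theta)u^\circ+\theta\tilde u$. Fenchel's inequality and (2.8) give $\ell(u^*,\bar g)\le f^\delta(u^*)\le f(u^\circ)+\theta$. By Lemmas 1 and 2, the repair $u$ of $\bar u$ satisfies
$$Ef(\xi,u)\le\min\mathrm P+\tfrac34\varepsilon+4\Lambda\kappa.\tag{2.9}$$
This holds for inexact iterations too. In the exact case $\kappa=0$.

For (ii), put $u'=(1-\theta)\bar u+\theta\tilde u$, and let $z$ attain the minimum defining $\Phi(\bar u)$. If $\|\bar u-z\|\le\delta$, then (2.8) gives $f(u')\le\Phi(\bar u)+\theta$. Otherwise $\Phi(\bar u)\ge1$. Repairing $u'$ therefore shows that $\min\mathrm P\le E\Phi(\bar u)+\theta$.

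Apply Lemma 1 with $u_k^*=-E^k\bar g_k/|E^k\bar g_k|$, interpreted as $0$ when the denominator vanishes. Then
$$\min\mathrm P-\varepsilon\le E\Big\{-f^*(\bar g)-\sum_k|E^k\bar g_k|\Big\}.$$
Since $D(\xi)\subset\mathbb B$, the expression in braces is at most $f(u)-p\cdot u$ for every $u$. The other assertions about $p$ are immediate. ∎

**THEOREM 2.** *Under* (a)–(c), *for $0<\varepsilon\le1$, there is an $\varepsilon$-optimal method making at most*
$$\exp\Big(\frac C{\rho\varepsilon}\log^2\frac{2N}{\rho\varepsilon}\Big)$$
*calls to the simulator. The constant $C$ is absolute.*

*Proof.* Take $\varphi=f^\delta$ and $m=\lceil(16N^2(T+1)\Lambda^2/\varepsilon)^2\rceil$. Attach to each stage $k$ independent random seeds $\zeta_k^2,\dots,\zeta_k^T$, and enlarge $\mathscr F_k$ by the seeds of the stages up to $k$. Let $\omega_t$ consist of $\xi$ and all seeds with superscript at most $t$. We construct $u^t$ and $g^t$ as functions of $\omega_t$, starting with $u^1=0$.

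For $t\ge2$, use $\zeta_k^t$ to draw $m$ conditionally independent copies of $\omega_{t-1}$ that agree with it through stage $k$. Each copy takes one call to the simulator, together with fresh seeds for the later stages. Evaluate $g^1,\dots,g^{t-1}$ on each copy. Define $u_k^t$ by (2.2) with sample means in place of the two conditional expectations, and then define $g^t$ by (2.3). Clearly $u_k^t$ is $\mathscr F_k$-measurable.

Seeds of round $t$ and later are independent of $\omega_{t-1}$, so conditioning on them does not alter the expectations in (2.2). The sample means therefore have root mean square errors at most $T\Lambda/\sqrt m$ in the numerator and $\Lambda/\sqrt m$ in the denominator.

For $b,b'\ge1/N$, the nonexpansiveness of $\Pi$ and the formula $\Pi(a/b)=a/\max\{b,|a|\}$ give
$$|\Pi(a/b)-\Pi(a'/b')|\le N(|a-a'|+|b-b'|).$$
Summing over the stages, we find
$$E\|u^t-v^t\|\le\frac{N^2(T+1)\Lambda}{\sqrt m}\le\frac\varepsilon{16\Lambda}.$$
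By (2.9), the repair of $\bar u$ is $\varepsilon$-optimal.

It remains to implement this rule. A seed simply stands for the outcomes of the calls it governs. These calls are made when first needed, and their outcomes are stored for reuse. Computing $u_k^t$ requires only the actual history through stage $k$, because the multipliers are evaluated on simulated copies.

Let $C_t$ be the number of calls needed to evaluate the first $t$ rounds at all stages of one scenario. Then $C_1=0$ and
$$C_t\le C_{t-1}+Nm(1+C_{t-1}),$$
so $1+C_T\le(1+Nm)^{T-1}$. The repair also needs $D^k(\xi)$ at stage $k$. By (c), one simulated continuation of $\xi^k$ supplies this set almost surely. The total is at most $(1+Nm)^T$, which has the stated form by (2.1). ∎

Hypothesis (c) cannot be dropped. Take $N=2$, decisions in $[-1,1]$, cost $(1-u_1)/2$, and the constraint $u_1\le\xi_2$. Let $\xi_1$ be constant, and let $\xi_2$ equal $1/2$ with probability $\eta<1$ and $1$ otherwise. A method with finitely many calls that is feasible for some $\eta>0$ must choose $u_1\le1/2$ whenever all its samples equal $1$. It then loses at least $1/4$ when $\eta=0$.

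## 3. Special structures requiring many scenarios

We now give two families of problems. The first shows that the square of the logarithm in Theorem 2 is necessary. The second accounts for the factor $1/(\rho\varepsilon)$.

### A. The case of interval constraints

If $D(\xi)=[-1,1]^N$, then (b) holds with $\rho=1$ and (c) is trivial.

**THEOREM 3.** *There are absolute constants $c>0$ and $N_0$ with the following property. For every $N\ge N_0$ there are a piecewise affine convex cost $f_0(\xi,\cdot):[-1,1]^N\to[0,1]$ and a finite family of finitely supported laws such that every method making at most $\exp(c\log^2N)$ calls has expected cost at least $\min\mathrm P+1/4$ under one of the laws. With that many calls it is also impossible to estimate $\min\mathrm P$ with error less than $1/8$ and probability at least $2/3$ under all the laws.*

The idea is to hide one bit in a binary tree. A value at a node is split into two summands, one on each outgoing edge. Each summand is in turn dispersed among many later nodes, and this is repeated through $T$ levels. Each level multiplies the number of scenarios needed by $2^{\Omega(T)}$. We then construct a convex cost, with only $2^{O(T)}$ stages, whose optimal value depends on the bit by an amount that does not decay with $T$.

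The dispersal is Shamir's secret sharing [16] in its ramp form [17]. The alternating structure of the cost is suggested by pointer chasing [18]. The next lemma uses connections at all scales, as in the graphs of Erdős, Graham and Szemerédi [19], and a martingale argument of the kind used by Drucker [20]. The constants are very large, and no attempt is made to improve them.

Fix an integer $T\ge2$, unrelated to (2.1), and put
$$h=2^{24}(T+1),\qquad K=2^h,\qquad B=4^h,\qquad d=2^{-12}hB.$$
Write each $b\in\{0,\dots,B-1\}$ with $2h$ binary digits. For $b<b'$, suppose they first differ in the $j$th digit from the left. Set $\mu(b,b')=2^j$ if $j\le h$, and $\mu(b,b')=0$ otherwise. Each $j$ contributes at most $B$ to a row or column sum, so
$$\mu(b,b')\le K,\qquad\sum_{b'>b}\mu(b,b')\le hB,\qquad\sum_{b<b'}\mu(b,b')\le hB.\tag{3.1}$$

**LEMMA 3.** *For any map $\tau:\{0,\dots,B-1\}\to\{1,\dots,T+1\}$, all but at most $B/8$ of the indices $b$ satisfy*
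$$\sum_{b'>b,\ \tau(b')\ge\tau(b)}\mu(b,b')\ge2d.\tag{3.2}$$

*Proof.* Choose $b$ uniformly. Let $I_j$ be the set of indices sharing its first $j$ digits, and let $F_j(t)$ be the fraction of $I_j$ on which $\tau\ge t$. For each $t$ this is a martingale in $j$ with values in $[0,1]$. Hence $\Delta_j=\max_t|F_j(t)-F_{j-1}(t)|$ satisfies
$$\sum_{j=1}^hE\Delta_j^2\le(T+1)/4.$$

Let $x=2^{-8}$. Call $j\in\{1,\dots,h\}$ *bad* if $F_j(\tau(b))\le2x$ or $\Delta_j>x/2$. The first event has probability at most $2x$, since $b$ is conditionally uniform on $I_j$. The expected number of bad $j$ is therefore at most
$$2xh+(T+1)/x^2=3xh.$$
So the probability that at least $h/8$ of them are bad is at most $3/32$. By Chebyshev's inequality, the probability that fewer than $h/4$ of the first $h$ digits are zero is at most $4/h\le1/32$.

Outside these two events, at least $h/8$ indices $j$ are not bad and carry the digit zero. For each of them, the set $I_{j-1}\setminus I_j$ lies to the right of $b$ and has $B2^{-j}$ elements, each of weight $2^j$. The fraction of this set on which $\tau\ge\tau(b)$ is at least $F_j(\tau(b))-2\Delta_j\ge x$. The sum in (3.2) is thus at least $hxB/8=2d$. ∎

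**Labels.** Let $\mathbb F$ be the field with $2^{3h}$ elements. By (3.1), for each $b$ we can fix pairwise disjoint sets $Z(b,b')\subset\mathbb F$, $b'>b$, of sizes $\mu(b,b')$.

For $t=1,\dots,T$, put $r_t=2^{12(T-t)}$ and $\Sigma_t=\mathbb F^{dr_t}$. A *label of level $t$* is a list $\pi$ of $r_t$ polynomials over $\mathbb F$, each of degree less than $2d$. Its *symbol* $[\pi]\in\Sigma_t$ is the list of their coefficients of degrees $d,\dots,2d-1$. Interpolation with the lower coefficients gives the following fact:

$$\text{Any symbol belongs to a label that vanishes at any prescribed set of at most }d\text{ points.}\tag{3.3}$$

For $t<T$ and labels $\pi_0,\dots,\pi_{b-1}$ of level $t+1$, define
$$X_{t,b}(\pi_0,\dots,\pi_{b-1})\in\Sigma_t$$
by listing the values of the polynomials of $\pi_{b'}$ on $Z(b',b)$, for all $b'<b$, and padding with zeros. There is room for these values because $hBr_{t+1}=dr_t$. The map $X_{t,b}$ is linear.

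Consider the binary tree of depth $B$. A node $v$ of depth $b<B$ is a string of signs $(s_0,\dots,s_{b-1})$, and its outgoing edges are $(v,+)$ and $(v,-)$. A *labeling* assigns to every edge $e$ a label $\pi_t(e)$ of each level $t$. Write $a_t(e)=[\pi_t(e)]$. Let $X_t(v)$ be the value of $X_{t,b}$ on the labels of level $t+1$ along the path to $v$.

The labeling has *type* $\theta\in\{0,1\}$ if, at every nonterminal node,
$$a_t(v,+)+a_t(v,-)=X_t(v)\quad(t<T),\qquad a_T(v,+)+a_T(v,-)=(\theta,\dots,\theta).\tag{3.4}$$
Since $\mathbb F$ has characteristic two, adding labelings adds their types modulo two. In type $0$ we have $a_T(v,+)=a_T(v,-)$.

**LEMMA 4.** *For any set $\mathscr S$ of fewer than $K^{T-1}$ paths from the root to the leaves, some labeling of type $1$ has $a_1(e)=0$ on every edge of those paths.*

*Proof.* Let $n(e)$ count the paths of $\mathscr S$ through $e$. We construct the levels in descending order, maintaining the property
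$$a_t(e)=0\quad\text{whenever }n(e)\ge K^{t-1}.\tag{3.5}$$
At level $T$ this is vacuous, and we choose any symbols satisfying (3.4) with $\theta=1$.

Suppose the symbols of level $t+1$ have been chosen. Call an edge *heavy* if $n(e)\ge K^{t-1}$. Call a node a *fork* if both its outgoing edges are heavy. We choose the labels of level $t+1$ as follows.

If $n(e)\ge K^t$, its symbol is zero, and we take $\pi_{t+1}(e)=0$.

If $n(e)<K^t$, there are fewer than $K$ forks below $e$. Indeed, the heavy edges form a rooted subtree. If it has $j\ge1$ forks below $e$, it has $j+1$ terminal edges there, and these carry disjoint sets of at least $K^{t-1}$ paths each. Let $e$ leave depth $b$. As $b'$ runs over the depths of the forks below $e$, the sets $Z(b,b')$ contain at most $K^2=B\le d$ points in all. By (3.3), we can choose $\pi_{t+1}(e)$ with the required symbol so that it vanishes on these points.

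Now $X_t(v)=0$ at every fork, and we give both outgoing edges the symbol zero. At any other node, we give the symbol $X_t(v)$ to an outgoing edge that is not heavy, and zero to the other edge. This preserves (3.4) and (3.5).

At level $1$, complete the symbols to labels arbitrarily. Property (3.5) is then the assertion. ∎

*Proof of Theorem 3.* We define the problem, compute bounds on its value for the two types, and show that the types cannot be distinguished.

*The stages and the laws.* Regard every $\Sigma_t$ as a subset of $\Sigma_1$ by padding with zeros. Let $\mathscr A$ be an alphabet of size $2^{16}$, and let $L=2\log_2|\Sigma_1|$. There are maps $C_1,\dots,C_L:\Sigma_1\to\mathscr A$ such that
$$a\ne a'\ \Longrightarrow\ C_i(a)=C_i(a')\text{ for at most }L/8\text{ indices }i.\tag{3.6}$$
Indeed, for random maps a given pair fails with probability at most $2^L|\mathscr A|^{-L/8}=2^{-L}$, and there are fewer than $2^L$ pairs. We apply $C_i$ to strings of symbols letter by letter.

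The stages form $B$ consecutive blocks followed by one final stage. Block $b$ has one scalar decision
$$u_b(i,z)\in[-1,1]\qquad\text{for each }i\in\{1,\dots,L\},\ z\in\mathscr A^{2T-1}.$$
The number of stages is
$$N_T=BL|\mathscr A|^{2T-1}+1=2^{O(T)}.\tag{3.7}$$

At the stage following block $b$, an independent fair sign $s_b$ is observed. These signs trace a path with nodes $v_b$ and edges $e_b=(v_b,s_b)$. At the final stage the symbols $y_b=a_1(e_b)$, $0\le b<B$, are also observed. Nothing else is observed, and the final decision is immaterial. Each labeling of type $0$ or $1$ thus determines a law for $\xi=(s,y)$. The observations range over finite sets, which we identify with subsets of $[0,1]$.

*The cost.* A *guess* for $\xi$ is any array $\gamma=(\pi_{t,b})$, where $\pi_{t,b}$ is a label of level $t$ and $[\pi_{1,b}]=y_b$ for all $b$. It determines symbols
$$a_{t,b}^{s_b}=[\pi_{t,b}]\quad(t\le T),\qquad a_{t,b}^{-s_b}=X_{t,b}(\pi_{t+1,0},\dots,\pi_{t+1,b-1})-[\pi_{t,b}]\quad(t<T),$$
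and hence, for each block, a word
$$W_b(\gamma)=\big(a_{1,b}^+,a_{1,b}^-,\ \dots,\ a_{T-1,b}^+,a_{T-1,b}^-,\ a_{T,b}^{s_b}\big).$$
Each place in this word has a *level* and a *sign*, as displayed. Define
$$J(\xi,u)=\max_\gamma\frac1{BL}\sum_{b=0}^{B-1}\sum_{i=1}^Ls_b\,u_b\big(i,C_i(W_b(\gamma))\big),\qquad f_0=\frac{1+J}2.\tag{3.8}$$
This cost is piecewise affine and convex, takes values in $[0,1]$ on the cube, and is the same function for all labelings.

Given a labeling, let $\gamma^*$ be the *true guess*, $\pi_{t,b}^*=\pi_t(e_b)$. By (3.4), the first $2T-2$ letters of $W_b(\gamma^*)$ are the symbols $a_t(v_b,\pm)$, $t<T$. They depend only on $v_b$. The last letter is $a_T(v_b,s_b)$.

*Type $0$.* Here the last letter also depends only on $v_b$. For any nonanticipative rule, randomized or not, $s_b$ is independent of the pair $(u_b,W_b(\gamma^*))$. Using the true guess in (3.8) gives $EJ\ge0$. Thus
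$$Ef_0\ge\tfrac12\quad\text{for every nonanticipative rule, under every labeling of type }0.\tag{3.9}$$

*Type $1$.* We exhibit a good rule, which may depend on the labeling. To choose $u_b(i,z)$, compare the first $2T-2$ letters of $z$ with those of $C_i(W_b(\gamma^*))$.

- If they differ, let $u_b(i,z)$ be the sign of the first place where they differ.
- If they agree, let $u_b(i,z)=-1$ when the last letter of $z$ is $C_i(a_T(v_b,+))$, and let $u_b(i,z)=+1$ otherwise.

This rule uses only $v_b$, so it is nonanticipative.

Fix a scenario and an arbitrary guess $\gamma$. Let $\tau(b)$ be the level of the first place where $W_b(\gamma)$ and $W_b(\gamma^*)$ differ, with $\tau(b)=T+1$ if the words agree. Call $b$ *exceptional* if they differ and that first place has sign $s_b$.

We claim that at most $B/8$ blocks are exceptional. Let $b$ be exceptional and put $t=\tau(b)$. Then $[\pi_{t,b}]\ne[\pi^*_{t,b}]$. Since both guesses are compatible with $y$, we have $t\ge2$.

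If $b'>b$ and $\tau(b')\ge t$, both letters of level $t-1$ in block $b'$ are correct. So is their sum, which is the value of $X_{t-1,b'}$. Hence the polynomials of $\pi_{t,b}-\pi_{t,b}^*$ vanish on $Z(b,b')$. One of these polynomials is nonzero and so has fewer than $2d$ roots. Therefore (3.2) fails at $b$, and Lemma 3 proves the claim.

Next let $b$ be nonexceptional. If the two words differ, their first difference has sign $-s_b$ and so lies among the first $2T-2$ places. By (3.6), for at least $7L/8$ indices $i$ it remains the first difference after $C_i$ is applied. For these indices the summand in (3.8) is $-1$.

If the words agree and $s_b=+1$, every summand is $-1$. If they agree and $s_b=-1$, at least $7L/8$ summands are $-1$, by (3.6) and the fact that $a_T(v_b,-)\ne a_T(v_b,+)$.

For every guess, then, at least three quarters of all summands equal $-1$. Hence $J\le-1/2$, and
$$\min\mathrm P\le\tfrac14\quad\text{under every labeling of type }1.\tag{3.10}$$

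*Indistinguishability.* Consider a method making at most $K^{T-1}-2$ calls. Fix its internal randomness, the signs to be drawn in each call, and the actual signs. Its complete record, including the actual scenario and the decisions, is then a function of the labeling.

A given record involves a set $\mathscr S$ of fewer than $K^{T-1}$ paths. A labeling produces that record exactly when its symbols $a_1(e)$ along $\mathscr S$ have the recorded values. Adding the labeling of Lemma 4 is a bijection between the two types that preserves those symbols. Consequently, if the labeling is drawn uniformly from those of type $\theta$, the distribution of the record does not depend on $\theta$.

The realized cost is a function of the record. By (3.9), its mean is therefore at least $1/2$ for a random labeling of type $1$, and hence for some fixed one. By (3.10), the method loses at least $1/4$ under that labeling. Likewise, comparing an estimate of $\min\mathrm P$ with $3/8$ would identify the type whenever the error is less than $1/8$. No such estimate can succeed with probability $2/3$ under both types.

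Finally, for large $N$, take the largest $T$ with $N_T\le N$ and add idle stages at the beginning. By (3.7), $T$ is at least a constant multiple of $\log N$. Since $\log_2K^{T-1}=2^{24}(T^2-1)$, the theorem follows. ∎

Theorems 2 and 3 together prove (1.2).

### B. The case of a narrow margin

In the next family the decisions have large dimension, which Theorem 2 permits.

**THEOREM 4.** *Let $0<\rho\le1/2$, $0<\varepsilon<1/16$, $r=\lfloor1/(16\rho\varepsilon)\rfloor$ and $N\ge2r+1$. Then*
$$S(N,\rho,\varepsilon)>\tfrac1{16}\big\lfloor(N-1)/r\big\rfloor^r.$$

*Proof.* Put $M=\lfloor(N-1)/r\rfloor$ and $[M]=\{1,\dots,M\}$. Give functions on powers of $[M]$ the inner product and norm of the uniform probability measure. These norms are Euclidean after scaling.

There are $r$ groups of $M$ stages, followed by stages whose decisions lie in $[-1,1]$ and are immaterial. The $i$th decision of group $j$ is a function $x_{j,i}$ on $[M]^{r-j}$. Together these form a function $x_j(i,\cdot)=x_{j,i}$ on $[M]^{r-j+1}$, with $|x_j|\le\max_i|x_{j,i}|$.

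After group $j$, an independent uniform index $I_j\in[M]$ is observed. With $I_r$ we also observe $s(I_1,\dots,I_r)$, where the function $s:[M]^r\to\{\pm1\}$ specifies the law.

Require each $x_{j,i}$ to be within distance $\rho$ of the cube of functions bounded by $1/2$. Require also
$$R_j:=|x_{j+1}-x_{j,I_j}|\le2\rho\qquad(j<r).$$
The cost is $f_0=(1+J)/(2+2\rho r)$, where
$$J=\sum_{j<r}R_j-s(I_1,\dots,I_r)\,x_{r,I_r}.$$

Conditions (a) and (b) hold, with $\tilde u=0$. Admissible decisions through group $j$ can always be continued by taking $x_{j+1}$ to be the projection of $x_{j,I_j}$ on the cube. For a stage $k$ in group $j$, the set $D^k$ therefore depends only on $I_1,\dots,I_{j-1}$. This gives (c).

The rule $x_j=\frac12s(I_1,\dots,I_{j-1},\cdot)$ achieves $J=-1/2$. Now draw $s$ uniformly, and consider a feasible method making $Q\le M^r/16$ calls. Put $c_j=\langle x_j,s(I_1,\dots,I_{j-1},\cdot)\rangle$. Averaging over $I_j$ and using the Cauchy–Schwarz inequality gives $Ec_{j+1}\le Ec_j+ER_j$. Hence
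$$EJ=\sum_{j<r}ER_j-Ec_r\ge-Ec_1.$$
When $x_1$ is chosen, at most $Q$ values of $s$ have been seen, and the others have conditional mean zero. Thus $Ec_1\le\sqrt{Q/M^r}\le1/4$. For some $s$, the excess cost is at least $1/(8+8\rho r)>\varepsilon$. ∎

In particular, at fixed accuracy, a margin of order $1/N$ already allows the number of scenarios to be exponential in $N$.

## 4. A control problem with state constraints

To illustrate how a margin independent of $N$ arises, consider the linear dynamics studied in [1, §4], written as
$$x_k=z_{k-1}+\xi_k,\qquad z_k=Ax_k+Bu_k,\qquad k=1,\dots,N.\tag{4.1}$$
Here $A$ and $B$ are matrices. The disturbances lie in a compact set $W$ and may have any joint law. The constraints are $|u_k|\le1$ and $z_k\in X$, where $X$ is closed and convex and contains the given point $z_0$. The cost is any normal integrand, convex in the entire trajectory $(u,x)$, with values in $[0,1]$ on feasible trajectories.

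Assume that $\gamma=\sum_{j\ge0}\|A^jB\|_{\rm op}$ is finite. Assume also that there are $r\in(0,1]$ and a Borel feedback $a$ such that, for every $x\in X+W$, we have $|a(x)|\le1-r$ and the ball of radius $r$ about $Ax+Ba(x)$ lies in $X$.

**COROLLARY.** *For fixed $r$, $\gamma$ and $\varepsilon$, every such problem has an $\varepsilon$-optimal method using $N^{O(\log N)}$ simulations. For $\varepsilon<1/4$, this order cannot be improved, even for scalar systems with $r=\gamma=1$.*

*Proof.* Eliminate the states by (4.1). The feedback continues any feasible initial sequence of controls, whatever the later disturbances, so (c) holds.

Let $\tilde u$ be the controls generated by the feedback. Changing each of them by at most $\rho$ changes each $z_k$ by at most $\gamma\rho$. Thus (b) holds with $\rho=r/\max\{1,\gamma\}$, and Theorem 2 applies.

Taking $A=0$, $B=1$, $X=R$, $W=[0,1]$ and $a=0$ includes the problems of Theorem 3. ∎
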